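# Optimal Harvest-or-Sleep Policies: A Proof Without Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A wireless node draws energy from a two-state Markov source that it can observe only by attempting to harvest. Zou, Gidmark, Charalambous and Johansson showed that a threshold policy maximizes the discounted net energy: the node stays awake after a success and sleeps for a fixed number of slots after a failure. We give a short proof from first principles. Each slot is assigned a credit whose expectation does not depend on the policy. The reward of a harvest never exceeds the credit that accrues until the next harvest, and the threshold policy attains equality. The proof needs no Bellman equation, no value iteration, no convexity and no existence theorem for optimal policies. It also yields the value function, the ratio formula for the sleeping time, and a scalar equation for the threshold.

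## I. Introduction

Ambient radio signals can power a small wireless device, but they come and go, and listening for them costs energy. A node that has just failed to harvest must therefore decide how long to wait before trying again. Zou *et al.* [1] studied this question for Gilbert–Elliott energy arrivals. Their main result [1, Proposition 1] gives the threshold structure of the optimal policy and the resulting sleeping time. From it they derive a formula for computing that time [1, Proposition 2]. Their proof follows the linear pieces of the value iterates through two inductions and then compares slopes in the limit.

The same problem appears in the restless bandit literature. Adding a constant to all rewards and rescaling turns it into the single-arm problem with a subsidy for passivity, solved by Liu and Zhao [2] and independently by Le Ny, Dahleh and Feron [3]. The simplest earlier proof that we know is [2, Lemma 2]: one action value is affine in the belief, the other is convex, and they are oppositely ordered at the two endpoints. This last step is brief, but it rests on three general results. These are the reduction to a belief-state decision process, the Bellman equation together with the optimality of its greedy policy, and the convexity of the value function, which is part of [1, Lemma 1]. The value function is then computed separately, case by case [2, Lemma 3].

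Other approaches also pass through a general theory. Guha, Munagala and Shi [4, Lemma 2.4] treat the average-reward version by duality for an infinite linear program. Niño-Mora [5], [6] uses verification theorems based on partial conservation laws. Recent threshold results for restart models [7] and for multi-state arms [8] again use value iteration.

The threshold theorem is thus well established, and our contribution is its proof.

- We prove the theorem by summing one inequality along each sample path. The only outside facts used are the intermediate value theorem and the tower property of conditional expectation.
- The same inequality gives both action values and shows that an optimal policy exists.
- We recover the ratio formula of [1], and we obtain an explicit test for whether harvesting should ever resume after a failure.

The method has precedents. Bounding rewards by a stream of fair charges, so that the bound is tight for one policy, is the idea of Weber's proof of the Gittins index theorem [9]. Subtracting a policy-independent quantity is the principle behind conservation laws (see [5]) and reward shaping [10]. Our two constants play a role similar to the two dual variables per arm in [4]. We have not seen the particular argument below in the literature.

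Section II describes the model, and Section III contains all proofs. Section IV gives two examples, and Section V concludes.

## II. System Model

The energy state $s_t\in\{\mathsf G,\mathsf B\}$, $t=0,1,\dots$, is a Markov chain that the node cannot influence. It moves from $\mathsf G$ to $\mathsf B$ with probability $p$ and from $\mathsf B$ to $\mathsf G$ with probability $q$. As in [1], we assume $\lambda\triangleq1-p-q\in(0,1)$. If the state is good with probability $x$, then one slot later it is good with probability $Tx\triangleq q+\lambda x$. Hence

$$T^kx=\Pi+\lambda^k(x-\Pi),\qquad \Pi\triangleq\frac{q}{p+q}.\tag{1}$$

In each slot the node either harvests ($\mathcal H$) or sleeps ($\mathcal S$). Harvesting reveals $s_t$ and earns $R_t=r_1>0$ in state $\mathsf G$ (a success) or $R_t=-r_0<0$ in state $\mathsf B$ (a failure). Sleeping reveals nothing and earns $R_t=0$.

Let $z^t$ denote the observations up to and including slot $t$. A policy $\pi$ chooses the action in slot $t$ from $z^{t-1}$, and the *belief* in that slot is $\mathbb P(s_t=\mathsf G\mid z^{t-1})$. For an initial belief $b\in[0,1]$ and a discount factor $\gamma\in[0,1)$, the aim is to maximize

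$$V^\pi(b)\triangleq\mathbb E_\pi\sum_{t\ge0}\gamma^tR_t .$$

Let $V(b,a)$ be the supremum of $V^\pi(b)$ over policies whose first action is $a$. The threshold is defined as

$$\bar b\triangleq\min\{b\in[0,1]:V(b,\mathcal H)\ge V(b,\mathcal S)\}.$$

The proof will show that this minimum exists.

**Remark 1.** Conditioning on its random seed shows that the value of a randomized policy is an average of values of deterministic policies. It therefore suffices to consider deterministic policies, with arbitrary dependence on the history.

**Remark 2.** Our $V(b,a)$ is the quantity $V_\infty(b,a)$ of [1]. The latter is the limit of the optimal $t$-slot values, which differ from $V(b,a)$ by at most $\gamma^t\max\{r_0,r_1\}/(1-\gamma)$.

## III. Optimal Structured Policy from a Pathwise Bound

### A. Credit formulation

Fix a policy, and let $x_t\triangleq\mathbb P(s_t=\mathsf G\mid z^t)$ be the probability of the good state at the *end* of slot $t$. It equals $1$ after a success, $0$ after a failure, and $Tx_{t-1}$ if the node sleeps in slot $t\ge1$. By the tower property,

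$$\mathbb E_\pi x_t=\mathbb P(s_t=\mathsf G)=T^tb\qquad\text{for every policy }\pi.\tag{2}$$

Assign to slot $t$ the *credit* $c(x_t-\theta)$, where $c>0$ and $\theta\in[0,1]$ are constants. The discounted credit of $n$ slots, starting from $x$ and with no further observation, is

$$C_n(x)\triangleq c\sum_{0\le k<n}\gamma^k(T^kx-\theta),\qquad 0\le n\le\infty .$$

Let

$$\Phi(x)\triangleq\min_{1\le n\le\infty}C_n(x).$$

The minimum is attained because $C_n(x)\to C_\infty(x)$. Lemma 1, at the end of this section, checks that $\Phi$ is continuous and strictly increasing, and that $c$ and $\theta$ can be chosen so that

$$\Phi(1)=r_1,\qquad \Phi(0)=-r_0.\tag{3}$$

We fix such a choice. A harvest in slot $t$ then earns exactly $\Phi(x_t)$.

### B. Optimality of the threshold policy

**Proposition 1.** *From every initial belief, it is optimal to harvest exactly when the current belief is at least $\bar b$. Moreover:*

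1. *If $\bar b\ge\Pi$, then never harvesting is optimal from every belief $b\le\bar b$. This includes the stationary belief $\Pi$ and the belief $q$ that follows a failure.*
2. *If $\bar b<\Pi$, then it is optimal to harvest again immediately after each success, and after each failure to sleep for*
$$N=\left\lceil\log_{1-p-q}\frac{q-(p+q)\bar b}{q}\right\rceil-1$$
*slots.*

*Proof.* **The bound.** Take any deterministic policy, and let $n\in\{0,1,\dots,\infty\}$ be the slot of its first harvest. Nothing is observed before that slot, so $n$ is not random. Suppose that the policy harvests in slot $t$ and next in slot $t+m$, where the *gap* $m$ is $\infty$ if there is no later harvest. Then

$$\gamma^tR_t=\gamma^t\Phi(x_t)\le\gamma^tC_m(x_t)=c\sum_{t\le j<t+m}\gamma^j(x_j-\theta).$$

The intervals $[t,t+m)$ partition the slots from $n$ onward. Summing over all harvests and taking expectations with (2) gives

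$$V^\pi(b)\le c\sum_{j\ge n}\gamma^j(T^jb-\theta)=C_\infty(b)-C_n(b).\tag{4}$$

Equality holds if the gap after each success minimizes $C_m(1)$ over $m\ge1$ and the gap after each failure minimizes $C_m(0)$ over $m\ge1$. The node is free to choose these gaps, whatever $n$ is. Taking $n=0$, and then the best $n\ge1$, we obtain

$$V(b,\mathcal H)=C_\infty(b),\qquad V(b,\mathcal S)=C_\infty(b)-\Phi(b).\tag{5}$$

Hence $\bar b$ is the unique zero of the increasing function $\Phi$, and $0<\bar b<1$ by (3).

**The minimizers.** For every finite $k$, the definitions give

$$\min_{k<m\le\infty}C_m(x)-C_k(x)=\gamma^k\Phi(T^kx).\tag{6}$$

So if $T^kx\le\bar b$, some later index is at least as good as $k$, and if $T^kx\ge\bar b$, no later index is better. Over either range, $k\ge0$ or $k\ge1$, the sum $C_k(x)$ is therefore minimized by the first $k$ with $T^kx\ge\bar b$, or by $k=\infty$ if there is none. This is exactly how the threshold policy chooses its first harvest ($x=b$, $k\ge0$) and its gaps ($x\in\{0,1\}$, $k\ge1$). It thus maximizes the right side of (4) and attains equality, so it is optimal.

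**The two cases.** If $b\le\bar b$ and $\Pi\le\bar b$, then $T^kb\le\bar b$ for all $k$ by (1). Hence $n=\infty$ minimizes $C_n(b)$, which proves part 1.

If $\bar b<\Pi$, then $T1\ge\Pi>\bar b$, so the gap after a success is $1$. The gap after a failure is the least $m$ with $\Pi(1-\lambda^m)\ge\bar b$, namely $m=\lceil\log_\lambda(1-\bar b/\Pi)\rceil$. The node sleeps for $m-1=N$ slots, which proves part 2. ∎

**Remark 3.** Part 1 is stated in [1, Proposition 1] without reference to the initial belief. The condition $b\le\bar b$ is necessary, since by (5) harvesting is strictly better whenever $b>\bar b$. Our formulation agrees with the way the result is used in [1, Section V], where harvesting ceases after a failure.

### C. Computing the sleeping time and the threshold

The ratio in [1, Proposition 2] measures the slack in our pathwise inequality. For $0\le n\le\infty$, put $g=\gamma^{n+1}$ and $b'=T^{n+1}0$, with $g=0$ and $b'=\Pi$ when $n=\infty$. Define

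$$F(n)\triangleq g\,r_1(b'-1+p)+r_1-p(r_0+r_1),$$

$$G(n)\triangleq(1-g)(1-\gamma+\gamma p)+g\,b'(1-\gamma)>0 .$$

**Proposition 2.** *Suppose that $p>0$ and $\bar b\le1-p$. Then $F(n)/G(n)$ attains its maximum over $0\le n\le\infty$, and this maximum is the optimal value at belief $1-p$. For every maximizer $N$, it is optimal to harvest immediately after each success and to sleep for $N$ slots after each failure. If $\bar b<\Pi$, there is a finite maximizer.*

*Proof.* Write $C=C_\infty$. This function is affine, and $C_m(x)=C(x)-\gamma^mC(T^mx)$. Since $T1=1-p\ge\bar b$, equation (5) shows that $v\triangleq C(1-p)$ is the optimal value at $1-p$, and (6) shows that $C_1(1)=\Phi(1)=r_1$. Therefore

$$C(1)=r_1+\gamma v,\qquad pC(0)=v-(1-p)C(1).$$

Put $d=1-g+gb'$ and $e=(1-p)(1-g)+gb'$, so that $F(n)=er_1-pr_0$ and $G(n)=d-\gamma e$. Then

$$pC_{n+1}(0)=p\,[\,dC(0)-gb'C(1)\,]=dv-e(r_1+\gamma v).$$

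Adding $pr_0=-p\Phi(0)$ to both sides gives

$$p\,[\,C_{n+1}(0)-\Phi(0)\,]=vG(n)-F(n).$$

Thus $F(n)/G(n)\le v$, with equality exactly when the gap $m=n+1$ minimizes $C_m(0)$. Any such gap after failures, together with the gap $1$ after successes, gives equality in (4). When $\bar b<\Pi$, the proof of Proposition 1 exhibits a finite one. ∎

**Remark 4.** The two hypotheses are implicit in [1] and cannot be dropped. If $\bar b>1-p$, harvesting after a success is strictly suboptimal by (5). If $p=0$, the ratio $F/G$ is constant and says nothing about $N$.

The next result is not needed for the theorems of [1]. It gives the threshold, which could also be obtained by inverting the index formulas of [2], [3].

**Proposition 3.** *We have $\bar b<\Pi$ if and only if $r_0\,p\,(1-\gamma\lambda)<r_1q$. In that case $\bar b$ is the unique solution $\theta\in[0,1]$ of*

$$r_0(1-\theta)=r_1\sum_{k\ge0}\gamma^k(\theta-T^k0)^+,\tag{7}$$

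*and (3) holds with this $\theta$ and $c=r_1/(1-\theta)$.*

*Proof.* Let $\theta\le\Pi$. Then $T^k1\ge\theta$ for all $k$, while $T^k0$ is nondecreasing and starts at $0$. Hence

$$\Phi(1)=c(1-\theta),\qquad \Phi(0)=-c\sum_{k\ge0}\gamma^k(\theta-T^k0)^+ .$$

For $\theta<\Pi$, condition (3) is therefore equivalent to (7) together with $c=r_1/(1-\theta)$.

The left side of (7) minus the right side is continuous and strictly decreasing. It equals $r_0$ at $\theta=0$ and $r_0(1-\Pi)-r_1\Pi/(1-\gamma\lambda)$ at $\theta=\Pi$. So (7) has a root below $\Pi$ exactly when the stated inequality holds.

If it holds, use that root in (3). Then $T^k\theta\ge\theta$ for all $k$, so $\Phi(\theta)=0$ and $\bar b=\theta$. If it fails, every solution of (3) has $\theta\ge\Pi$. Then $\Phi(\Pi)\le c(\Pi-\theta)\le0$, so $\bar b\ge\Pi$. ∎

It remains to justify the choice of constants. This uses only the definitions of $C_n$ and $\Phi$.

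**Lemma 1.** *The function $\Phi$ is continuous and strictly increasing in $x$, and there exist $c>0$ and $\theta\in[0,1]$ for which (3) holds.*

*Proof.* Since $\Phi$ is proportional to $c$, start with $c=1$. For $n\ge1$, the sum $C_n(x)$ is affine in $(x,\theta)$. Both slopes have absolute value at most $1/(1-\gamma)$, and the slope in $x$ is $\sum_{k<n}(\gamma\lambda)^k\ge1$. Hence $\Phi$ is continuous in $(x,\theta)$ and strictly increasing in $x$.

We have $\Phi\ge0$ when $\theta=0$ and $\Phi\le0$ when $\theta=1$. By the intermediate value theorem, some $\theta$ satisfies $r_0\Phi(1)+r_1\Phi(0)=0$. That is, $(\Phi(1),\Phi(0))=\kappa\,(r_1,-r_0)$ for some $\kappa$, and $\kappa>0$ because $\Phi(1)>\Phi(0)$. Now take $c=1/\kappa$. ∎

**Remark 5.** Equation (5) and the optimality of the threshold policy hold for all $p,q\in[0,1]$. Their proof used the assumption on $\lambda$ only to bound $\sum_{k<n}(\gamma\lambda)^k$ away from zero. This sum is at least $1-\gamma$ for every $\lambda\in[-1,1]$ and $n\ge1$.

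## IV. Numerical Examples

### A. Finite sleeping time

Take the parameters of the last experiment in [1]: $q=0.4$, $\Pi=0.6$, $r_0=r_1=10$ and $\gamma=0.99$. Then $p=4/15$, $\lambda=1/3$, and the sequence $T^k0$ begins $0,\ 0.4,\ 0.533$.

Between the last two of these values, (7) reads $1-\theta=\theta+0.99(\theta-0.4)$. This gives $\bar b=\theta\approx0.4669$, $c\approx18.758$ and $N=1$. By (5), the optimal value after a success is

$$C_\infty(1-p)=c\left[\frac{\Pi-\theta}{1-\gamma}+\frac{1-p-\Pi}{1-\gamma\lambda}\right]\approx253.4 .$$

The ratios $F(n)/G(n)$ for $n=0,1,2$ are approximately $204.0$, $253.4$ and $229.7$, in agreement with Proposition 2.

### B. Stopping after a failure

Take $p=q=1/4$, $r_0=2$, $r_1=1$ and any $\gamma$. Proposition 3 gives $\bar b\ge\Pi$, so the node should stop for good after a failure. At the belief $3/4$ that follows a success, however, a single harvest has expected reward $1/4>0$. Never harvesting is not optimal from this belief, as anticipated in Remark 3.

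## V. Conclusions and Future Work

### A. Conclusions

The node's actions change what it knows about the source, but not the expected value of its posterior probability. Once two constants are fitted to the two rewards, this fact bounds the value of every policy by (4). Optimizing the policy then amounts to choosing where to cut off a deterministic series. The threshold structure, the sleeping time and the value function all follow from that choice.

### B. Future Work

Identity (2) holds for any number of energy levels. With $K$ levels, however, (3) becomes a system of $K$ equations, which the one-dimensional argument of Lemma 1 no longer solves. It would be useful to identify multi-level sources for which this system still has a simple solution.
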